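# A Data-Driven Fractal Perturbation of the Nadaraya–Watson Estimator: Minimax Rates for Known Knots

Claude

*Autonomous unpublished manuscript*

**Abstract:** Luor and Liu bounded the mean squared error of a fractal perturbation of the Nadaraya–Watson estimator, for a $\beta$-Hölder regression function and scaling factors of maximum modulus $s<2^{-1/2}$. Their bound does not tend to zero as the sample size $N$ grows. We construct a perturbation whose scaling factors are determined by the data. The regression function may now be any fractal perturbation of a $\beta$-Hölder function, $0<\beta\le1$, with known knots, affine interval maps, and unknown factors bounded by a given $s<1$. Such functions can have arbitrarily small Hölder exponents. For fixed knots, design gaps $O(1/N)$ and independent errors of bounded variance, the mean squared error is $O(N^{-q})$ uniformly on the interval, where $q=2\beta/(2\beta+1)$. For quasi-uniform designs and Gaussian errors this rate is minimax, and all linear estimators are polynomially slower when $s$ is close to $1$. In the same setting, for $s\le1/20$, we show that the minimax risk has order $N^{-q}+s^2\min\{1,(s^2bN)^{-q}\}$ uniformly over all knots, where $b$ is the smallest knot spacing.

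**Keywords:** Nadaraya–Watson estimator; fractal interpolation; unknown scaling factors; minimax rate; curve fitting

## 1. Introduction

Local averaging recovers a curve from noisy observations at a speed governed by the regularity of the curve. For Hölder functions of exponent $\beta\le 1$, the Nadaraya–Watson estimator has mean squared error of order $N^{-q}$, where $q=2\beta/(2\beta+1)$, and this order is optimal on the Hölder class [1,2]. The rate is very slow for irregular curves, so it is natural to ask whether a self-referential structure can make up for the missing regularity.

Fractal interpolation functions (FIFs) are due to Barnsley [3], and Navascués [4] developed them as perturbations of a given continuous function. Their use with random data and in curve fitting was studied in [5–8]. Fractal codes have been estimated from noisy images [9], and fine scales have been predicted from coarse ones in image coding [10] and in neural networks [11]. Nonlinear recovery of signals with unknown shift-invariant structure was studied in [12]. To our knowledge, these works give no minimax rate for FIFs with unknown scaling factors.

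The closest result is the main theorem of Luor and Liu ([6], Theorem 3). Let $\hat m$ be the Nadaraya–Watson estimator of a $\beta$-Hölder function $m$. Let $f_{[\hat m]}$ be its fractal perturbation, with knots at the design points and prescribed factors of maximum modulus $s<2^{-1/2}$. For a suitable bandwidth they obtain

$$\|\mathbf E[|f_{[\hat m]}-m|^2]\|_\infty\le A+O(N^{-q}),\tag{1}$$

where $A$ is a positive multiple of $s^2/(1-2s^2)$. A nonvanishing term cannot be avoided with prescribed factors (Remark 1). Moreover, $\hat m$ is already rate optimal on the Hölder class, so a perturbation can improve the rate only on a different class.

We therefore allow $m$ to be any fractal perturbation of a $\beta$-Hölder function, with affine interval maps and known knots of smallest spacing $b$. The factors are unknown and are bounded by a given $s<1$. This class contains the Hölder class. Under the assumptions of [6] on the design, kernel and errors, we prove the following.

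* For fixed knots and every $s<1$, a data-driven perturbation of $\hat m$ has risk $O(N^{-q})$ on the whole class, with no constant term and no logarithmic factor (Theorem 1 and Corollary 1). A variant covers $\beta>1$ (Theorem 2).
* For $s\le1/20$, $\beta\le1$ and arbitrary knots, the term $A$ is replaced by a multiple of $s^2\min\{1,(s^2bN)^{-q}\}$. A bound of the form (1) is the extreme case $b\asymp1/N$.
* For Gaussian errors these rates are minimax (Theorem 3). For fixed knots and $s$ close to $1$, every linear estimator, including $\hat m$ and $f_{[\hat m]}$, loses a power of $N$ (Theorem 4).

Throughout, $I=[0,1]$, $N\ge2$, $0=t_0<\dots<t_N=1$, and

$$Y_j=m(t_j)+\epsilon_j,\qquad j=0,\dots,N,$$

where the $\epsilon_j$ are independent, $\mathbf E[\epsilon_j]=0$ and $\mathbf{Var}[\epsilon_j]\le\sigma^2$. Let $a_N$ and $A_N$ be the smallest and largest of the gaps $t_j-t_{j-1}$. We always assume $A_N\le\alpha/N$, which forces $\alpha\ge1$. The condition $a_N\ge\tau/N$ of [6] is needed only for lower bounds. For a random function $X$, put

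$$\|X\|_*=\sup_{t\in I}\big(\mathbf E[X(t)^2]\big)^{1/2}.$$

Thus the left side of (1) is $\|f_{[\hat m]}-m\|_*^2$. For $\beta,\lambda>0$ and $D=\lceil\beta\rceil-1$, let $H(\beta,\lambda)$ be the set of $u\in C^D[I]$ such that $|u^{(D)}(t)-u^{(D)}(t')|\le\lambda|t-t'|^{\beta-D}$ on $I$.

## 2. A Class of Fractal Interpolation Functions

We first recall the construction of [3,4] in series form. Take knots $0=x_0<\dots<x_K=1$ with $K\ge2$, and put

$$b_i=x_i-x_{i-1},\qquad b=\min_i b_i,\qquad L_i(t)=x_{i-1}+b_it.$$

The knots need not be design points. For $f\in C[I]$, let

$$f^\circ(t)=f(t)-(1-t)f(0)-tf(1).$$

This function lies in the space $C_0[I]$ of continuous functions that vanish at $0$ and $1$. Given factors $s_1,\dots,s_K$, define $S:C_0[I]\to C_0[I]$ by $(Sv)(L_i(t))=s_iv(t)$. Its norm is $\max_i|s_i|$. When this norm is less than $1$, the fractal perturbation of $u\in C[I]$ is

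$$f_{[u]}=u+\sum_{l\ge1}S^lu^\circ.\tag{2}$$

It satisfies $f_{[u]}(L_i(t))=s_if_{[u]}^\circ(t)+u(L_i(t))$, which is the equation used in [6] with a linear base function.

**Definition 1.** *For given knots and $0<s<1$, let $\mathcal F_s$ be the set of all $f_{[u]}$ with $u\in H(\beta,\lambda)$ and $\max_i|s_i|\le s$.*

For a word $\omega=i_1\cdots i_l$ of length $|\omega|=l$, put $L_\omega=L_{i_1}\circ\dots\circ L_{i_l}$, $I_\omega=L_\omega(I)$, $s_\omega=s_{i_1}\cdots s_{i_l}$ and $b_\omega=b_{i_1}\cdots b_{i_l}$. Empty products equal $1$. If $m=f_{[u]}$, then (2) gives $m^\circ=\sum_{l<n}S^lu^\circ+S^nm^\circ$ for every $n\ge1$. Composing with $L_\xi$, where $|\xi|=n$, we obtain

$$m^\circ\circ L_\xi-s_\xi m^\circ=\sum_{\xi=\xi'\xi'',\ |\xi'|<|\xi|}s_{\xi'}\,(u^\circ\circ L_{\xi''}).\tag{3}$$

Let $\pi_\omega:I\to I$ equal $L_\omega^{-1}$ on $I_\omega$, $0$ to the left of $I_\omega$, and $1$ to its right. It is Lipschitz with constant $1/b_\omega$. For fixed $t,t'\in I$, write

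$$\Delta_\omega f=f(\pi_\omega(t))-f(\pi_\omega(t')).$$

Call $\omega$ *active* if $t$ or $t'$ lies in the open interval $L_\omega((0,1))$. At most two words of each length are active. If $v\in C_0[I]$, then $\Delta_\omega v=0$ for every inactive word, and

$$S^lv(t)-S^lv(t')=\sum_{|\omega|=l}s_\omega\Delta_\omega v.\tag{4}$$

**Lemma 1.** *Let $0<\beta\le1$, $m=f_{[u]}\in\mathcal F_s$, $n\ge1$ and $|t-t'|\le h$. Put $\delta_l=\min\{1,hb^{-l}\}^\beta$. Then*

$$\Big|m(t)-m(t')-\sum_{|\omega|=2n}s_\omega\Delta_\omega m^\circ\Big|\le\lambda h^\beta+4\lambda\sum_{l=1}^{2n-1}s^l\delta_l.\tag{5}$$

*If $\omega=\mu\nu$ with $|\mu|=|\nu|=n$, and $\xi\in\{\mu,\nu\}$, then*

$$|\Delta_\omega(m^\circ\circ L_\xi)-s_\xi\Delta_\omega m^\circ|\le2\lambda\sum_{l=0}^{n-1}s^l\delta_{n+l}.\tag{6}$$

**Proof.** Since $|u(1)-u(0)|\le\lambda$, we have $u^\circ\in H(\beta,2\lambda)$. The sum in (4) has at most two nonzero terms, so $|S^lu^\circ(t)-S^lu^\circ(t')|\le4\lambda s^l\delta_l$. Now (5) follows from (4) and the identity

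$$m=u+\sum_{l=1}^{2n-1}S^lu^\circ+S^{2n}m^\circ.$$

For (6), apply $\Delta_\omega$ to (3). If $|\xi'|=l$, then $b_\omega/b_{\xi''}$ is a product of $n+l$ of the numbers $b_i$. Hence $L_{\xi''}(\pi_\omega(t))$ and $L_{\xi''}(\pi_\omega(t'))$ are at distance at most $\min\{1,hb^{-n-l}\}$. The corresponding term is therefore bounded by $2\lambda s^l\delta_{n+l}$. □

## 3. The Nadaraya–Watson Estimator

As in [6], let $k$ be a continuous kernel with

$$C_1\chi_{[-\eta,\eta]}\le k\le C_2\chi_{[-R,R]}$$

for positive constants $C_1,C_2,\eta,R$. For a bandwidth $d>0$, put

$$W_j(t)=\frac{k((t-t_j)/d)}{\sum_{i=0}^Nk((t-t_i)/d)},\qquad \hat m(t)=\sum_{j=0}^NW_j(t)Y_j,\qquad Z(t)=\sum_{j=0}^NW_j(t)\epsilon_j.$$

The next lemma is the standard variance estimate (compare [6], Lemma 1 and Theorem 2).

**Lemma 2.** *Suppose that $A_N/2\le\eta d\le1$. Then the $W_j$ are continuous and nonnegative, they sum to $1$, and $W_j(t)=0$ for $|t-t_j|>Rd$. Moreover,*

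$$\|Z\|_*^2\le\frac{\alpha C_2\sigma^2}{C_1\eta Nd}.$$

**Proof.** Every half-open subinterval of $I$ of length $A_N$ contains a design point. If $[t-\eta d,t+\eta d]\subseteq I$, this window contains at least $\lfloor2\eta d/A_N\rfloor\ge\eta d/A_N$ design points. Otherwise it contains $[0,\eta d]$ or $[1-\eta d,1]$, and hence at least $1+\lfloor\eta d/A_N\rfloor$ design points. In both cases the denominator of $W_j(t)$ is at least $C_1\eta Nd/\alpha$. The assertions follow, because $\mathbf E[Z(t)^2]\le\sigma^2\max_jW_j(t)$. □

**Remark 1.** Suppose that the factors are nonrandom and $\max_i|s_i|=s$. The function $X=f_{[\hat m]}-\hat m$ satisfies $X-SX=S\hat m^\circ$, so $(1+s)\|X\|_*\ge s\|\hat m^\circ\|_*$. If $m$ is Hölder continuous, $d\to0$ and $Nd\to\infty$, then $\|\hat m-m\|_*\to0$ by Lemma 2. Therefore, for any knots,

$$\liminf_{N\to\infty}\|f_{[\hat m]}-m\|_*\ge\frac{s}{1+s}\|m^\circ\|_\infty.$$

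So for fixed $s$ and nonaffine $m$, no sharper analysis can remove the constant term in (1).

## 4. Data-Driven Fractal Perturbation of the Nadaraya–Watson Estimator

The bias of $\hat m(t)$ is an average of the increments $m(t_j)-m(t)$. By (5), the rough part of an increment consists of terms $s_\mu s_\nu\Delta_{\mu\nu}m^\circ$. Inequality (6) suggests replacing each of $s_\mu$ and $s_\nu$ by a quotient of two increments. These quotients are unstable when the denominator is small, but after truncation the product we need is stable.

Let $0<\rho<1$ and $[y]=\max\{-\rho,\min\{\rho,y\}\}$. Define

$$\Psi(x,y,z)=x\,[y/x]\,[z/x]\quad(x\ne0),\qquad\Psi(0,y,z)=0.$$

This is a truncated form of the geometric extrapolation underlying Aitken's process [13].

**Lemma 3.** *If $|c|,|c'|\le\rho$, then $\Psi(x,cx,c'x)=cc'x$. For all real arguments,*

$$|\Psi(x,y,z)-\Psi(x',y',z')|\le\rho^2|x-x'|+\rho|y-y'|+\rho|z-z'|.$$

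**Proof.** The identity is immediate. For $x\neq0$ the map $y\mapsto x[y/x]$ is $1$-Lipschitz. Hence $\Psi$ is $\rho$-Lipschitz in $y$, and likewise in $z$.

Now fix $y$ and $z$. The map $x\mapsto\Psi(x,y,z)$ is continuous, also at $0$, because $|\Psi|\le\rho^2|x|$. Away from finitely many points it locally equals a constant, or $\pm\rho^2x$, or $yz/x$ with $|y|,|z|\le\rho|x|$. In each case its derivative has modulus at most $\rho^2$. □

The next lemma gives a contraction in $\|\cdot\|_*$ as well as in $\|\cdot\|_\infty$. For this reason finite variances suffice and no logarithm appears.

**Lemma 4.** *Let $E$ be $C[I]$ or the space of bounded functions on $I$, let $G:E\to E$ be nonrandom, and let $0\le\theta<1$. Suppose that for each $t$ there are finitely many points $z_i\in I$ and numbers $c_i\ge0$, with $\sum_ic_i\le\theta$, such that*

$$|Gf(t)-Gg(t)|\le\sum_ic_i|f(z_i)-g(z_i)|\quad\text{for all }f,g\in E.\tag{7}$$

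*Let $\tilde m=\sum_jV_jY_j$ with nonrandom $V_j\in E$. Then the equation $f=\tilde m+Gf$ has a unique solution $\hat f\in E$. For $m\in E$ and $e=\tilde m+Gm-m$,*

$$\|\hat f-m\|_\infty\le\frac{\|e\|_\infty}{1-\theta},\qquad\|\hat f-m\|_*\le\frac{\|e\|_*}{1-\theta}.$$

**Proof.** The map $f\mapsto\tilde m+Gf$ is a $\theta$-contraction for $\|\cdot\|_\infty$. Thus the iterates $f_0=m$, $f_{l+1}=\tilde m+Gf_l$ converge uniformly to its unique fixed point. Each $f_l(t)$ is a continuous function of the data, so $\hat f(t)$ is measurable.

The $z_i$ and $c_i$ are nonrandom. Hence (7) and Minkowski's inequality give $\|f_{l+1}-f_l\|_*\le\theta^l\|e\|_*$, and the same inequality holds for $\|\cdot\|_\infty$. Summing over $l$, with Fatou's lemma in the case of $\|\cdot\|_*$, proves both bounds. □

Let $n\ge1$ be the smallest integer with $s^n\le1/20$, and put

$$\rho=s^n,\qquad\theta=16\rho+8\rho^2\le0.82.$$

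For $f\in C[I]$ and $t,t'\in I$, define

$$\Phi_f(t,t')=\sum_{|\mu|=|\nu|=n}\Psi\big(\Delta_{\mu\nu}f^\circ,\ \Delta_{\mu\nu}(f^\circ\circ L_\mu),\ \Delta_{\mu\nu}(f^\circ\circ L_\nu)\big).$$

Only active words $\mu\nu$ contribute, so at most two terms are nonzero.

**Definition 2.** *The data-driven fractal perturbation of $\hat m$ is the solution $\hat f\in C[I]$ of*

$$\hat f(t)=\hat m(t)+\sum_{j=0}^NW_j(t)\,\Phi_{\hat f}(t,t_j),\qquad t\in I.\tag{8}$$

Equation (8) involves only the data, the kernel, the bandwidth, the knots and the bound $s$. Its solution need not belong to $\mathcal F_s$.

**Theorem 1.** *Let $0<\beta\le1$, $0<s<1$ and $A_N/2\le\eta d\le1$, and let the knots be arbitrary. Then (8) has a unique solution in $C[I]$. Put*

$$B(h)=\lambda h^\beta+12\lambda\sum_{l=1}^{2n-1}s^l\min\{1,hb^{-l}\}^\beta.$$

*For every $m\in\mathcal F_s$,*

$$\|\mathbf E[|\hat f-m|^2]\|_\infty\le\frac1{(1-\theta)^2}\Big\{B(Rd)^2+\frac{\alpha C_2\sigma^2}{C_1\eta Nd}\Big\}.\tag{9}$$

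*Moreover, $\|\hat f-m\|_\infty\le(B(Rd)+\|Z\|_\infty)/(1-\theta)$ for every realization of the errors.*

**Proof.** Put $Gf(t)=\sum_jW_j(t)\Phi_f(t,t_j)$. The functions $\Psi$, $\pi_\omega$ and $W_j$ are continuous, so $G$ maps $C[I]$ into itself.

We first verify (7). For $w=f-g$ and $x\in I$,

$$|w^\circ(x)|\le|w(x)|+(1-x)|w(0)|+x|w(1)|.$$

So when $f$ is replaced by $g$, each argument of $\Psi$ changes by at most a nonnegative combination of values of $|w|$ with total weight $4$. By Lemma 3, each active word contributes total weight $4(\rho^2+2\rho)$. There are at most two active words for each pair $(t,t_j)$, and $\sum_jW_j(t)=1$. The points and weights do not depend on $f$ or $g$. Thus (7) holds with $\theta=8(\rho^2+2\rho)$, and Lemma 4 gives existence and uniqueness.

Next let $m\in\mathcal F_s$ and $|t-t'|\le h$. Since $|s_\mu|,|s_\nu|\le\rho$, for $\omega=\mu\nu$ we have

$$s_\omega\Delta_\omega m^\circ=\Psi(\Delta_\omega m^\circ,\ s_\mu\Delta_\omega m^\circ,\ s_\nu\Delta_\omega m^\circ).$$

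Apply Lemma 3 and (6) to the last two arguments, for each of the at most two active words. This gives

$$\Big|\Phi_m(t,t')-\sum_{|\omega|=2n}s_\omega\Delta_\omega m^\circ\Big|\le8\lambda\rho\sum_{l=0}^{n-1}s^l\delta_{n+l}=8\lambda\sum_{l=n}^{2n-1}s^l\delta_l.$$

Together with (5), it follows that

$$|\Phi_m(t,t')-(m(t)-m(t'))|\le B(h).\tag{10}$$

Finally, the function $e=\hat m+Gm-m$ satisfies

$$e(t)=Z(t)+\sum_jW_j(t)\{\Phi_m(t,t_j)-(m(t)-m(t_j))\}.$$

The sum is nonrandom, and by (10) and Lemma 2 its modulus is at most $B(Rd)$. Since $Z(t)$ is centered, $\|e\|_*^2\le B(Rd)^2+\|Z\|_*^2$. Also $\|e\|_\infty\le B(Rd)+\|Z\|_\infty$. Lemmas 2 and 4 complete the proof. □

Recall that $q=2\beta/(2\beta+1)$, and put

$$r_N=N^{-q}+s^2\min\{1,(s^2bN)^{-q}\}.$$

**Corollary 1.** *Let $0<\beta\le1$. There is a constant $C$, depending only on $\alpha,\beta,\lambda,\sigma$ and $k$, such that the following hold for all $m\in\mathcal F_s$.*

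*(i) If $0<s<1$ and $\eta d=\min\{1,\alpha N^{-1/(2\beta+1)}\}$, then*

$$\|\hat f-m\|_*^2\le C\min\Big\{\Big(\sum_{l=0}^{2n-1}(sb^{-\beta})^l\Big)^2N^{-q},\ \ N^{-q}+\frac{s^2}{(1-s)^2}\Big\}.$$

*In particular, the risk is $O(N^{-q})$ for fixed $s$ and fixed knots.*

*(ii) If $0<s\le1/20$, then $\|\hat f-m\|_*^2\le Cr_N$ for a bandwidth that does not depend on $m$.*

**Proof.** For $1/N\le h\le1$, take $\eta d=\min\{1,\alpha h\}$. Then $A_N\le\eta d\le1$ and $h\le\eta d\le\alpha h$. The function $B$ is increasing, and $B(ch)\le c^\beta B(h)$ for $c\ge1$. Hence (9) gives

$$\|\hat f-m\|_*^2\le C\{B(h)^2+(Nh)^{-1}\}.$$

For (i), take $h=h_1=N^{-1/(2\beta+1)}$, and bound the minima in $B$ either by $hb^{-l}$ or by $1$.

In (ii) we have $n=1$, so $B(h)=\lambda h^\beta+12\lambda s\min\{1,h/b\}^\beta$. If $s^2bN\le1$, take $h=h_1$. Otherwise put $h_2=b(s^2bN)^{-1/(2\beta+1)}$. Then

$$s^2(h_2/b)^{2\beta}=(Nh_2)^{-1}=s^2(s^2bN)^{-q}\le1.$$

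Thus $h=\min\{h_1,h_2\}$ lies in $[1/N,1]$ and gives the bound. □

The same method applies to smoother $u$ if the weights reproduce polynomials.

**Theorem 2.** *Let $\beta>1$, and fix the knots and $0<s<1$. There are estimators $\hat f$ with $\sup_{m\in\mathcal F_s}\|\hat f-m\|_*^2=O(N^{-q})$.*

**Proof.** Let $D=\lceil\beta\rceil-1$ and $\Lambda=1+(D+1)(2D+1)^D$. In this proof, choose $n$ so that $\rho=s^n$ satisfies $\Lambda(\rho^2+2\rho)\le1/2$. Put $h=N^{-1/(2\beta+1)}$ and $M=\lfloor Nh/((2D+1)\alpha)\rfloor$. Take $N$ so large that $h\le b^{2n}$ and $M\ge1$.

For each $t$, choose a word $\omega=\mu\nu$ with $|\mu|=|\nu|=n$ and a closed interval $J$ of length $h$ such that $t\in J\subseteq I_\omega$. Divide $J$ into $2D+1$ equal parts. Each of the $D+1$ odd-numbered parts contains at least $M$ design points. Form $M$ disjoint tuples, each with one design point from each of these parts.

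Let $V_j(t)$ be the weights obtained by averaging the $M$ Lagrange interpolation formulas at $t$. They reproduce polynomials of degree at most $D$. The nodes of a tuple are at least $h/(2D+1)$ apart, so each Lagrange coefficient has modulus at most $(2D+1)^D$. Therefore

$$\sum_j|V_j(t)|\le\Lambda-1,\qquad\sum_jV_j(t)^2\le\Lambda^2/M.$$

For bounded $f$, define

$$\ell_t(f)=f(\pi_\omega(t))-\sum_jV_j(t)f(\pi_\omega(t_j)),\qquad Gf(t)=\Psi\big(\ell_t(f),\ell_t(f\circ L_\mu),\ell_t(f\circ L_\nu)\big).$$

By Lemma 3, $G$ maps bounded functions to bounded functions and satisfies (7) with $\theta=1/2$. Let $\hat f$ be the solution of $f=\sum_jV_jY_j+Gf$.

Let $m\in\mathcal F_s$. Since $D\ge1$, we have $u^\circ\in H(\beta,\lambda)$. By (3), $m\circ L_\xi-s_\xi m\in H(\beta,\lambda/(1-s))$ for every word $\xi$. The functional $\ell_t$ annihilates polynomials of degree at most $D$, has total weight at most $\Lambda$, and uses points in an interval of length at most $hb^{-2n}$. Taylor's formula gives

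$$|\ell_t(m\circ L_\xi)-s_\xi\ell_t(m)|\le\frac{\Lambda\lambda}{1-s}(hb^{-2n})^\beta.$$

Use this for $\xi=\mu,\nu,\omega$ and apply Lemma 3. Uniformly in $t$ and $m$,

$$Gm(t)=s_\omega\ell_t(m)+O(h^\beta)=\ell_t(m\circ L_\omega)+O(h^\beta)=m(t)-\sum_jV_j(t)m(t_j)+O(h^\beta).$$

Thus $e=\sum_jV_j\epsilon_j+O(h^\beta)$ in Lemma 4, and $\|e\|_*^2=O(M^{-1}+h^{2\beta})=O(N^{-q})$. □

## 5. Optimality of the Estimates

In this section $\beta>0$, $a_N\ge\tau/N$ for some $\tau>0$, and the errors are Gaussian with variance $\sigma^2>0$. Define

$$\mathcal R_N=\inf_{\tilde f}\sup_{m\in\mathcal F_s}\|\tilde f-m\|_*^2,\qquad|w|_N=\Big(\sum_{j=0}^Nw(t_j)^2\Big)^{1/2},$$

where the infimum is over all estimators. We use Le Cam's two-point method ([2], Chapter 2) in the form

$$m,m'\in\mathcal F_s,\quad|m-m'|_N\le\sigma\quad\Longrightarrow\quad\mathcal R_N\ge\tfrac18\|m-m'\|_\infty^2.\tag{11}$$

Indeed, the Kullback–Leibler divergence between the two laws is at most $1/2$. By Pinsker's inequality, the minimum of the two densities has integral at least $1/2$. The two mean squared errors at $t$ therefore sum to at least $(m(t)-m'(t))^2/4$.

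Fix a nonzero $\varphi\in C^\infty(\mathbb R)$, supported in $I$, with $0\le\varphi\le1$, that satisfies the inequality defining $H(\beta,1)$ on all of $\mathbb R$. For $0<\delta\le1$, put

$$u_\delta(t)=c_0\delta^\beta\varphi(t/\delta),\qquad c_0=\min\{\lambda,\sigma(1+1/\tau)^{-1/2}\}.$$

Then $u_\delta=u_\delta^\circ\in H(\beta,\lambda)$. Let $P$ be the operator $S$ with factor $1$ on one shortest knot interval and $0$ on the others. The function $P^lu_\delta$ is nonnegative, has the same maximum as $u_\delta$, and is supported in an interval of length $b^l\delta$. Hence

$$|P^lu_\delta|_N\le c_0\delta^\beta(1+Nb^l\delta/\tau)^{1/2}.\tag{12}$$

**Theorem 3.** *For all $\beta>0$, all $0<s<1$ and all knots, $\mathcal R_N\ge cr_N$, where $c>0$ depends only on $\beta,\lambda,\sigma,\tau$. Consequently:*

*(i) for $\beta>0$, fixed knots and fixed $s<1$, $\mathcal R_N\asymp N^{-q}$ as $N\to\infty$;*

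*(ii) for $\beta\le1$ and $s\le1/20$, $\mathcal R_N\asymp r_N$, with constants independent of $N$, $s$ and the knots.*

**Proof.** First take $\delta=N^{-1/(2\beta+1)}$. The functions $0$ and $u_\delta$ belong to $\mathcal F_s$, and $|u_\delta|_N\le\sigma$ by (12). Thus (11) gives $\mathcal R_N\ge cN^{-q}$.

Next take $\delta=\min\{1,(s^2bN)^{-1/(2\beta+1)}\}$ and $w=\sum_{l\ge1}(s/2)^lP^lu_\delta$. Both $u_\delta$ and $u_\delta+w$ belong to $\mathcal F_s$. Since $\sum_{l\ge1}(s/2)^l\le s$, (12) gives

$$|w|_N^2\le c_0^2s^2\delta^{2\beta}(1+Nb\delta/\tau)\le\sigma^2.$$

Also $\|w\|_\infty\ge(s/2)\|u_\delta\|_\infty$. Hence $\mathcal R_N\ge cs^2\delta^{2\beta}$, and $s^2\delta^{2\beta}$ is the second term of $r_N$. The upper bounds are Corollary 1 and Theorem 2. □

Call an estimator *linear* if it has the form $c_*(t)+\sum_jc_j(t)Y_j$ with nonrandom coefficients. This includes $\hat m$ and $f_{[\hat m]}$ for every nonrandom choice of kernel, bandwidth, knots and factors. Put

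$$\zeta(x)=\frac{x}{1+\sqrt{1-x^2}},\qquad\kappa=\frac{\log\zeta(s)}{\log\zeta(s\sqrt b)}.$$

Then $0<\kappa<1$, the number $\kappa$ does not depend on $\beta$, and $\kappa\to0$ as $s\to1$. The next proof uses the known principle that a linear estimator performs no better on a class than on its convex hull [14].

**Theorem 4.** *Fix $\beta>0$, the knots, $0<s<1$ and $\kappa'>\kappa$. There is $c>0$, independent of $N$, such that every linear estimator $\tilde f$ satisfies*

$$\sup_{m\in\mathcal F_s}\|\tilde f-m\|_*^2\ge cN^{-\kappa'}.$$

**Proof.** Denote the left side by $e_*^2$, and assume that it is finite. For $|x|\le s$, the function $m_x=\sum_{l\ge0}x^lP^lu_1$ belongs to $\mathcal F_s$. Let $p\ge1$ be the smallest integer with $\zeta(s\sqrt b)^p\le N^{-1/2}$, and put

$$w=\frac1\pi\int_0^\pi m_{s\cos y}\cos(py)\,dy=\sum_{l\ge0}\gamma_ls^lP^lu_1,\qquad\gamma_l=\frac1\pi\int_0^\pi\cos^ly\,\cos(py)\,dy.$$

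Expanding $\cos^ly$ by the binomial theorem shows that $\gamma_l\ge0$. The Fourier expansion of the Poisson kernel gives

$$\sum_{l\ge0}\gamma_lx^l=\frac1\pi\int_0^\pi\frac{\cos(py)}{1-x\cos y}\,dy=\frac{\zeta(x)^p}{\sqrt{1-x^2}},\qquad0<x<1.\tag{13}$$

By (12) and (13),

$$|w|_N\le\frac{c_0}{\sqrt{1-s^2}}\Big(\zeta(s)^p+\sqrt{N/\tau}\,\zeta(s\sqrt b)^p\Big)\le C,$$

with $C$ independent of $N$. All terms of $w$ are nonnegative, so for $0<x<s$, (13) also gives

$$\|w\|_\infty\ge\|u_1\|_\infty\sup_l\gamma_ls^l\ge\|u_1\|_\infty(1-x/s)\,\zeta(x)^p.$$

Fix $t$. The variance of $\tilde f(t)$ is $\sigma^2\sum_jc_j(t)^2\le e_*^2$. Its bias under each $m_{s\cos y}$ has modulus at most $e_*$. Integrating the bias against $\cos(py)/\pi$ removes $c_*(t)$ and yields

$$\Big|\sum_jc_j(t)w(t_j)-w(t)\Big|\le e_*.$$

By the Cauchy–Schwarz inequality, $\|w\|_\infty\le e_*(1+C/\sigma)$. Finally, the minimality of $p$ implies

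$$\zeta(x)^{2p}\ge\zeta(x)^2N^{-\log\zeta(x)/\log\zeta(s\sqrt b)}.$$

Choose $x<s$ so close to $s$ that $\log\zeta(x)/\log\zeta(s\sqrt b)\le\kappa'$. □

We have not optimized the constant $1/20$ in Theorem 3(ii). However, some restriction on $s$ is necessary when the number of knots grows.

**Proposition 1.** *Let $1-2^{-1/2}<s<1$. For $K\ge5$ with $K\equiv1\pmod4$, take $K$ equal knot intervals and $N=K^2+1$. There are designs with $1/(4N)\le a_N\le A_N\le2/N$ for which $\mathcal R_N$ is bounded away from zero, although $r_N\to0$ as $K\to\infty$.*

**Proof.** Choose $0<s'<s$ with $(1-s)(1-s')<1/2$. Then $\sum_{l\ge2}(s^l-s'^l)>s-s'$. Take $c>0$ such that $u(t)=c\sin(2\pi t)$ lies in $H(\beta,\lambda)$. The perturbations of $u$ with all factors equal to $s$, and with all factors equal to $s'$, differ by

$$w(t)=c\sum_{l\ge1}(s^l-s'^l)\sin(2\pi K^lt).$$

For $0\le j<K^2$, all sines with $l\ge2$ equal $1$ at $(j+\frac14)K^{-2}$ and $-1$ at $(j+\frac34)K^{-2}$. So $w$ has a zero $t_{j+1}$ between these two points. Together with $t_0=0$ and $t_N=1$, these zeros form a design whose gaps lie between $\frac14K^{-2}$ and $\frac32K^{-2}$.

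For this design $|w|_N=0$, while $w(1/4)>2c(s-s')$. Now apply (11). Since $bN>K$, we have $r_N\to0$. □

**Example 1.** Take ten equal knot intervals, $\beta=1$ and $s=0.7$, which lies in the range allowed in [6]. For small $c>0$, the class $\mathcal F_s$ contains the Weierstrass function $c\sum_{l\ge0}0.7^l\sin(2\pi10^lt)$. Its Hölder exponent is $\log_{10}(1/0.7)\approx0.155$ [15].

The usual bound for $\hat m$ at this exponent is about $N^{-0.24}$. By Theorem 4, every linear estimator has worst-case risk on $\mathcal F_s$ at least a constant times $N^{-0.41}$, since $\kappa\approx0.4092$. The estimator (8) attains the optimal rate $N^{-2/3}$. This compares rates only: here $n=9$, and the constant in Corollary 1(i) is very large.

## 6. Conclusions

For known, fixed knots and any given bound $s<1$, an unknown fractal perturbation of a Hölder function can be estimated at the same rate as the Hölder function itself. For $\beta\le1$ the estimator is a continuous curve, obtained from the Nadaraya–Watson estimator by iterating a contraction. For $\beta\le1$ and $s\le1/20$, its risk also has the optimal dependence on $s$ and on the knot spacing.

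The sharp dependence on the knot spacing for larger $s$ remains open. Proposition 1 shows that the same formula cannot hold for all quasi-uniform designs when $s>1-2^{-1/2}$. We have not treated unknown knots or a data-driven choice of bandwidth.
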